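# Independent Noise and the Volume of Halfspace Depth Regions of Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the line, adding independent noise to a log-concave variable never brings two quantiles closer. Multivariate counterparts are established for the depth-based scatter of Zuo and Serfling, with no condition on the noise. Let $X$ have a centrally symmetric log-concave density on $\mathbf R^d$ and let $W$ be independent of $X$. The halfspace depth region of $X+W$ at level $\alpha$ is shown to have at least the volume of that of $X$ whenever $\alpha\le c/d^4$, with $c>0$ absolute. For normal $X$ the range is $\alpha\le c/d$, and the first region even contains a volume-preserving affine image of the second. For all large $d$ and $\alpha<1/2$, this containment holds for every $W$ exactly when $\alpha\le 1/(2d)$. For $d\ge2$, the volume inequality can fail at every level in $[1/(d+1),1/2)$, and unimodality cannot replace log-concavity at any level below $1/2$. The proofs start from an extension of the centerpoint theorem to convolutions, valid for all log-concave $X$, symmetric or not.

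*AMS 2020 Subject Classification:* Primary 62H05; Secondary 60E15, 52A40.

*Key words and phrases:* More scattered; halfspace depth; convolution; log-concavity; centerpoint theorem; floating body; efficiency.

## 1 Introduction

The halfspace depth of Tukey (1975) assigns to a distribution on $\mathbf R^d$ a nested family of convex regions, whose volumes play the part of interquantile ranges. Zuo and Serfling (2000), hereafter ZS, based a notion of "more scattered" on these volumes. Liu, Parelius, and Singh (1999) used them, indexed by probability content, to compare estimators. A first requirement on any notion of scatter is that independent noise should not reduce it.

Here we study this requirement for *arbitrary* noise. Write $\Delta$ for Lebesgue measure and $D^\alpha(Y)$ for the set of points of halfspace depth at least $\alpha$ with respect to $Y$.

**Definition 1.1** $Y$ is *more scattered than $X$ at level $\alpha$* if $\Delta(D^\alpha(Y))\ge\Delta(D^\alpha(X))$.

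The ordering of ZS asks for this at all levels. They show that it is preserved under convolution for symmetric univariate laws under unimodality conditions, extending Birnbaum (1948), and give a version for spherical laws. They end by asking for a multivariate analogue under weaker assumptions. Some restriction is needed, even for normal laws.

**Example 1.1** Normal laws are ordered by the determinants of their covariance matrices. (The matrix inequality in Theorem 4.4 of ZS is sufficient but not necessary.) Take independent centered normal vectors $X_1,X_2,Y_1,Y_2$ with covariances $\mathrm{diag}(2,\frac12)$, $\mathrm{diag}(\frac12,2)$, $I$, $I$. All four are equally scattered, but $X_1+X_2$ is strictly more scattered than $Y_1+Y_2$. □

We treat the basic case of their question, which compares $X+W$ with $X+0$. Two answers are classical.

For $d=1$, every independent $W$ increases the spread of $X$, in the sense of Bickel and Lehmann (1979), if and only if $X$ is log-concave. See Lewis and Thompson (1981), Droste and Wefelmeyer (1985), and Klaassen (1985).

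For any $d$, if $X$ is symmetric and unimodal and *$W$ is symmetric*, the inequality of Anderson (1955) gives $D^\alpha(X+W)\supset D^\alpha(X)$ (ZS, Theorem 4.6). For asymmetric $W$, Anderson's inequality still shows that opposite quantile hyperplanes move apart. But the intersection of the corresponding halfspaces can shrink, and can even be empty. We know of no earlier volume comparison in this case for $d\ge2$.

Our results are as follows, with $W$ any random vector independent of $X$.

- For *log-concave* $X$ and $0<\beta<1$, the region $D^{\beta/(1+d\beta)}(X+W)$ contains a translate of $D^\beta(X)$. (See Theorem 2.1.)
- For *nonsingular normal* $X$, the region $D^\alpha(X+W)$ contains an ellipsoid of volume $\Delta(D^\alpha(X))$ if $\alpha\le c/d$. For large $d$ this holds up to $\alpha=1/(2d)$, which is sharp. (See Theorems 3.1 and 5.1.)
- For every *centrally symmetric log-concave density*, $X+W$ is more scattered than $X$ at all levels $\alpha\le c/d^4$. (See Theorem 4.1.)
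- For $d\ge2$ and every such density, the comparison fails for some $W$ at each level in $[1/(d+1),1/2)$. (See Theorem 5.1.)

Section 5 also draws the consequence for efficient estimators. For depth regions and their identification with floating bodies, see Nagy, Schütt, and Werner (2019). Recent work of Giannopoulos and Pafis (2026) and Pafis (2026) concerns the regions of a single log-concave measure.

We close this section with notation. The depth of $x$ is $\inf_{u\ne0}P(\langle Y-x,u\rangle\ge0)$. For $0<\alpha<1$, put
$$q_\alpha(u,Y)=\max\{t:P(\langle Y,u\rangle\ge t)\ge\alpha\}.$$
Then
$$D^\alpha(Y)=\{x:\langle x,u\rangle\le q_\alpha(u,Y)\text{ for all }u\ne0\},\tag{1}$$
a compact convex set. The support function of a convex set $C$ is denoted by $h_C$, and "symmetric" means symmetric about the origin. We use freely that marginals of log-concave functions are log-concave (Prékopa (1973)).

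## 2 A centerpoint theorem for convolutions

**Definition 2.1** $X$ has *convex odds* if, for each $u\neq0$, the function $t\mapsto1/P(\langle X,u\rangle<t)$ from $\mathbf R$ to $[1,\infty]$ is convex.

Log-concave laws and point masses have convex odds. So do all $(-1)$-concave laws of Borell (1975), including the multivariate Cauchy law.

**Theorem 2.1** *Let $X$ have convex odds and let $W$ be independent of $X$. If $0<\beta<1$ and*
$$\frac1\alpha=\frac1\beta+d,$$
*then $D^\alpha(X+W)$ contains a translate of $D^\beta(X)$.*

PROOF. We may assume that $L=D^\beta(X)$ is nonempty. By (1), we need a point $x$ with $\langle x,u\rangle\le q_\alpha(u,X+W)-h_L(u)$ for all $u$. Suppose there is none. Compactness, Helly's theorem and Farkas' lemma give nonzero $u_0,\dots,u_k$, with $k\le d$, such that
$$\sum u_i=0,\qquad \sum q_\alpha(u_i,X+W)<\sum h_L(u_i).$$
Choose $t_i>q_\alpha(u_i,X+W)$ with $\sum t_i<\sum h_L(u_i)$. The functions $p_i(w)=P(\langle X+w,u_i\rangle\ge t_i)$ then satisfy $Ep_i(W)<\alpha$.

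Put $o=\beta/(1-\beta)$ and
$$o_i(r)=\frac1{P(\langle X,u_i\rangle<h_L(u_i)-r)}-1.$$
This function is convex and nondecreasing, tends to $0$ at $-\infty$, and satisfies $o_i(0)\ge o$. Hence $r^*=\inf\{r:o_i(r)\ge o\}$ is finite and nonpositive, and $(r^*,o)$ is a boundary point of the epigraph of $o_i$. A supporting line there is not horizontal, since $o_i$ takes values below $o$. Thus there is $c_i\ge0$ with
$$r\le r-r^*\le c_i(o_i(r)-o)\quad\text{whenever }o_i(r)<\infty.\tag{2}$$
Set $m_i=c_i/(o\sum_jc_j)$, or $m_i=0$ if all $c_j$ vanish. We claim that
$$\sum(1+m_i)p_i(w)\ge1\quad\text{for every }w.\tag{3}$$

This is clear if some $p_i(w)=1$. Otherwise let $r_i=h_L(u_i)-t_i+\langle w,u_i\rangle$ and $y_i=o_i(r_i)$, so that $p_i(w)=y_i/(1+y_i)$. Since $\sum r_i>0$, (2) gives $\sum m_iy_i>1$. Moreover
$$(1+m_i)p_i(w)=\frac{y_i\cdot1+m_iy_i}{y_i+1}\ge\min(1,m_iy_i),$$
and (3) follows.

Finally, $\sum(1+m_i)\le d+1+1/o=1/\alpha$. Taking expectations in (3) contradicts $Ep_i(W)<\alpha$. □

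**Remarks 2.1** Taking $X=0$ and letting $\beta\uparrow1$ gives the centerpoint theorem of Rado (1946): every distribution has a point of depth at least $1/(d+1)$. The reduction to $d+1$ halfspaces above is the one in its usual proof. Since Rado's constant is optimal, the number $d$ in Theorem 2.1 cannot be lowered. □

## 3 Noise and scatter for normal distributions

Theorem 2.1 changes the level. To remove this loss, we suppose that $D^\alpha(X+W)$ is too small and weight its supporting halfspaces so that their average probability under $X+w$ exceeds $\alpha$ for every $w$. The following lemma then gives a contradiction.

**Lemma 3.1** *Let $Y$ have a density and let $K=D^\alpha(Y)$ have interior points. If $K$ has a unique outer unit normal $u$ at $x\in\partial K$, then $P(\langle Y,u\rangle\ge h_K(u))\le\alpha$.*

PROOF. Take $x_n\notin K$ tending to $x$, and unit vectors $u_n$ with $P(\langle Y-x_n,u_n\rangle\ge0)<\alpha$. Then $h_K(u_n)<\langle x_n,u_n\rangle$. Every limit point of $(u_n)$ is therefore an outer normal at $x$, so $u_n\to u$. Since $Y$ has a density, the probabilities converge. □

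For normal $X$ the weights come from the theorem of John (1948), in the form given by Ball (1992). If the unit ball is the ellipsoid of largest volume in a convex body, there are common boundary points $v_j$ and a probability vector whose averaging operator $\mathrm{Av}$ satisfies
$$\mathrm{Av}\,v=0,\qquad \mathrm{Av}\,vv^{\mathsf T}=I/d.\tag{4}$$
For a related use of (4) in Helly-type problems, see Naszódi (2016).

**Theorem 3.1** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $X$ be a nonsingular normal vector in $\mathbf R^d$ and let $W$ be independent of $X$. Suppose that either*

(i) *$0<\alpha\le c/d$, or*

(ii) *$d\ge d_0$ and $0<\alpha\le1/(2d)$.*

*Then $D^\alpha(X+W)$ contains an ellipsoid of volume $\Delta(D^\alpha(X))$.*

PROOF. By affine equivariance, let $X$ be standard normal. Write $\phi$ and $\bar\Phi$ for the standard normal density and tail function. Define $z$ by $\bar\Phi(z)=\alpha$, so that $D^\alpha(X)$ is the ball of radius $z$. By the choice of $c$ and $d_0$, we may assume $z\ge2$ and $d\alpha\le1/2$. Put $s=\phi(z)$ and $a=\alpha/(sz)$. The usual tail bounds give $1/(1+z^2)\le a\le1/z^2$.

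(a) *The weights.* Apply Theorem 2.1 with $\beta=\alpha/(1-d\alpha)\le2\alpha$. It shows that $K=D^\alpha(X+W)$ contains a ball of radius
$$\bar\Phi^{-1}(\beta)\ge z-(\beta-\alpha)/s\ge z-1/z.$$
After translating $W$, write the largest ellipsoid in $K$ as $\{x:|Bx|\le z\}$, with $B$ positive definite. Suppose, contrary to the assertion, that $\det B>1$.

Take $v_j$ as in (4) for the body $BK/z$. The normal of $K$ at a contact point is unique. So, by Lemma 3.1, each halfspace $\{x:\langle x,Bv_j\rangle\ge z\}$ has probability at most $\alpha$ under $X+W$. Under $X+w$ its probability is
$$p=\bar\Phi\big(z(1-\xi)/\sigma\big),\qquad \sigma=|Bv_j|,\quad \xi=\langle Bw/z,v_j\rangle.$$
It suffices to prove that $\mathrm{Av}\,p>\alpha$ for each fixed $w$.

With $r=|Bw|/z$, (4) and concavity of the logarithm give
$$|\xi|\le r,\quad \mathrm{Av}\,\xi=0,\quad \mathrm{Av}\,\xi^2=\frac{r^2}d,\quad \mathrm{Av}\log\sigma\ge\frac{\log\det B}{d}>0.$$

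(b) *A bound on $b=\|B\|$.* Let $x_0$ be the center of the ball found in (a). Then $\langle x_0,Bv_j\rangle+(z-1/z)\sigma\le z$. Averaging gives $\mathrm{Av}\,\sigma\le z^2/(z^2-1)$, and hence
$$\mathrm{Av}(\sigma-1-\log\sigma)\le\frac1{z^2-1}.$$
The averaged function is nonnegative, and is at least $\sigma/4$ when $\sigma\ge4$. Since $\sigma\le b$, we obtain $b^2/d\le\mathrm{Av}\,\sigma^2\le16+4b/(z^2-1)$. Thus
$$b\le4\sqrt d+\frac{4d}{z^2-1}\le6d.\tag{5}$$

(c) *A quadratic minorant.* Put $\ell=\log(6d)$, $\rho=r+2\ell+6$, $\gamma=\bar\Phi(1)$, and
$$U=a+\log\sigma+\xi+\xi^2/\rho.$$
We claim that
$$p\ge\min(\gamma,szU).\tag{6}$$

If $\xi\ge1$, then $p\ge1/2$. If $\xi<-\rho/2$, then $\xi+\xi^2/\rho\le-(\rho-r)/2=-\ell-3$, so $U<0$.

Now let $-\rho/2\le\xi<1$. The ratio
$$\frac{-\log(1-\xi)-\xi}{\xi^2}=\int_0^1\frac{t\,dt}{1-t\xi}$$
increases with $\xi$. At $\xi=-\rho/2$ it is at least $1/\rho$, because $\log(1+x)\le x/2$ for $x\ge3$. Hence $\tau=\log((1-\xi)/\sigma)\le a-U$. If $ze^\tau\le1$, then $p\ge\gamma$. On the half-line where $ze^\tau\ge1$, the function $\tau\mapsto\bar\Phi(ze^\tau)$ is convex, and its tangent at $0$ gives $p\ge\alpha-sz\tau\ge szU$. This proves (6).

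Put $Q=r^2/\rho$, $\Lambda=3\ell+7$ and $m=2Q+\Lambda$. Since $r-Q\le\rho-r$, we have
$$U\le m,\qquad \mathrm{Av}\,U>a+Q/d.$$
It is therefore enough to find $\theta\in(0,1]$ such that, with $\kappa=\min(sz,\theta/m)$,
$$p\ge\kappa U\quad\text{and}\quad\theta(a+Q/d)\ge\alpha(2Q+\Lambda).\tag{7}$$
Indeed, $\mathrm{Av}\,p>\kappa(a+Q/d)\ge\alpha$ then holds for either value of $\kappa$.

(d) *Case* (i). Take $\theta=\gamma$. The first part of (7) follows from (6). The second holds if $\alpha\le\gamma/(2d)$ and $sz\Lambda\le\gamma$. Both are true for small $c$, since $sz\Lambda=O(\alpha\log^2(1/\alpha))$ when $\alpha\le1/(6d)$.

(e) *Case* (ii). We may assume $c/d\le\alpha\le1/(2d)$. Uniformly in this range, as $d\to\infty$,
$$z^2\asymp\log d,\qquad a\asymp1/\log d,\qquad sz\asymp(\log d)/d,$$
and $szb=O(1)$ by (5). Put
$$T=\max(m,1/(sz)),\qquad\varepsilon=\bar\Phi\big(\gamma zT/(3b)\big),\qquad\theta=1-\varepsilon.$$

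If $\kappa U\le\gamma$, then $p\ge\kappa U$ by (6). Otherwise $U>\gamma T\ge\gamma/(sz)$, since $\kappa\le1/T$. As $U\le1+\ell+2\max(\xi,0)$, it follows for large $d$ that $\xi-1\ge U/3>\gamma T/3$. Hence $p\ge\theta\ge\kappa U$.

For the second part of (7) it suffices that $\theta a\ge\varepsilon Q/d+\Lambda/(2d)$. With $t=szT\ge1$, we have $\varepsilon\le\bar\Phi(c'zt)$ for an absolute $c'>0$. So $\varepsilon t\to0$ uniformly in $w$, and
$$\varepsilon Q/d\le\varepsilon T/d=\varepsilon t\,a/(d\alpha)=o(a).$$
Also $\Lambda/d=o(a)$ and $\theta\to1$. Thus (7) holds for all large $d$. □

## 4 Noise and scatter for symmetric log-concave distributions

Throughout this section, $d\ge2$ and $X$ has a symmetric log-concave density. Write $L_\gamma=D^\gamma(X)$, $q_\gamma(u)=q_\gamma(u,X)$ and $L=L_\alpha$, where $0<\alpha\le1/20$.

We use the theorem that $q_\gamma$ is a norm for $0<\gamma<1/2$, so that
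$$h_{L_\gamma}=q_\gamma.\tag{8}$$
See Meyer and Reisner (1991) for uniform laws and Bobkov (2010) for the general case.

Let $f_u$ and $G_u$ be the density and tail function of $\langle X,u\rangle$. Suppressing the dependence on $u$, put
$$h=q_\alpha(u),\qquad s=f_u(h),\qquad a=\alpha/s,\qquad\psi_u(t)=\frac{G_u(h-t)-\alpha}{s}.$$
Also put $M=(1-2\alpha)/\alpha$ and $[t]_x^y=\max(x,\min(t,y))$. We begin with three univariate estimates.

**Lemma 4.1**

(a) *$G_u(h-t)\le\alpha e^{t/a}$ for all $t$. Hence $a\le h/2$, and $q_\gamma\le h+a\log(\alpha/\gamma)$ for $0<\gamma<1/2$.*

(b) *$\psi_u(t)\ge[t]_{-a}^{Ma}$ and $Ma\ge2h$. Hence $q_\gamma\ge h-a(\gamma-\alpha)/\alpha$ for $\alpha\le\gamma<1/2$.*

(c) *If $4e\alpha\le\kappa\le1/4$, then*
$$\psi_u(t)\ge(1-\kappa/2)[t]_{-h}^{2h}+(\kappa/2)[t]_{-\kappa h}^{2h}.$$

PROOF. (a) This is the tangent inequality for the concave function $\log G_u$ at $h$. Then take $t=h$ and $t=h-q_\gamma$.

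(b) We have $f_u\ge s$ on $[-h,h]$ and $f_u\le s$ on $[h,\infty)$. Also $G_u\ge0$ and $G_u(-h)=1-\alpha$. These give the first two statements. For the last, take $t=h-q_\gamma$.

(c) For $t\ge-\kappa h$, use (b). For $t\le-h$, use $\psi_u\ge-a\ge-h/2$. In between, the assertion follows from $\psi_u\ge-a$ if $a\le\kappa h$.

So let $a>\kappa h$. Since $f_u(0)\ge(1/2-\alpha)/h\ge1/(4h)$, we have $s/f_u(0)\le4\alpha/\kappa\le1/e$. By log-concavity,
$$f_u(h+y)/s\le e^{-y/h}\le1-\kappa/2\quad\text{for }y\ge\kappa h.$$
Now integrate $f_u(h+y)/s$ over $0\le y\le|t|$. □

The next lemma is a dimension-free quantitative form of the strict convexity of floating bodies. It uses log-concavity of two-dimensional marginals.

**Lemma 4.2** *Let $\alpha\le1/25$ and $\alpha\le\alpha'\le1.02\alpha$. Let $x_0\in L_{\alpha'}$ and $x_1\in L$ be distinct, and suppose that the ray from $x_0$ through $x_1$ misses the interior of $L_{\alpha'}$. Then*
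$$x_1+(x_1-x_0)/50\in L_{\alpha/50}.$$

PROOF. Separate the ray from $L_{\alpha'}$. By (8), this gives $u\ne0$ with $\langle x_0,u\rangle=q_{\alpha'}(u)>0$ and $\langle x_1-x_0,u\rangle\ge0$. Put $\zeta=\langle X-x_0,u\rangle$, and scale $u$ so that $\zeta$ has density $\alpha'$ at $0$. This density is nonincreasing on $[0,\infty)$. By Lemma 4.1(a) at level $\alpha'$,
$$P(\zeta\ge t)\le\alpha'e^{-t}\quad\text{for all }t,\tag{9}$$
with equality at $t=0$.

Suppose the conclusion fails. Since $x_1\in L$, there is then a vector $v$ with $\langle x_1-x_0,v\rangle=1$ such that $\xi=\langle X-x_0,v\rangle$ satisfies
$$P(\xi\ge1.02)<\alpha/50.$$
If $v$ were parallel to $u$, it would be a positive multiple of $u$. Convexity of the tail of $\zeta$ on $[0,\infty)$ would then give $P(\xi\ge1.02)\ge\alpha-(\alpha'-\alpha)/50$, a contradiction. So $(\zeta,\xi)$ has a log-concave density $g$ on $\mathbf R^2$.

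Because $x_0\in L_{\alpha'}$, the function $t\mapsto P(\zeta+t\xi\ge0)$ is minimal at $t=0$. Its derivative there is $\int y\,g(0,y)\,dy$, by dominated convergence: $g$ decays exponentially and is continuous at all but at most two points of the line $\{0\}\times\mathbf R$. Thus $g(0,\cdot)$ has mass $\alpha'$ and mean zero.

A univariate log-concave law has mass at least $1/e$ on each side of its mean (Lovász and Vempala (2007)). Hence the log-concave function $m(x,y)=\int_{-\infty}^yg(x,t)\,dt$ satisfies $m(0,0)\ge\alpha'/e$. For $x\ge0$ we have $m(x,2)\le\alpha'$, and therefore
$$m(x/4,1/2)\ge m(0,0)^{3/4}m(x,2)^{1/4}\ge e^{-3/4}m(x,2).$$
Integrating over $0\le x\le1$ and using (9), we get
$$P(0\le\zeta<\tfrac14,\ \xi\le\tfrac12)\ge\tfrac14e^{-3/4}\big(\alpha'(1-e^{-1})-\alpha/50\big)\ge0.07\alpha'.$$

The event $H=\{\zeta+(\xi-1)/2\ge0\}$ corresponds to a halfspace containing $x_1$, so $P(H)\ge\alpha$. But $H$ is disjoint from the event just estimated, and $H\subset\{\xi\ge1.02\}\cup\{\zeta\ge-0.01\}$. Hence
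$$P(H)\le\alpha/50+(e^{0.01}-0.07)\alpha'<0.98\alpha,$$
a contradiction. □

We now construct two kinds of comparison bodies. Write $\|\cdot\|_L$ for the norm with unit ball $L$.

**Lemma 4.3** *Let $\alpha\le1/25$ and $\|\theta\|_L=1$. Then $C=(L+[0,\theta])\cap L_{\alpha/50}$ satisfies*
$$\Delta(C)-\Delta(L)\ge\tfrac1{100}\,\Delta(L\setminus L_{1.02\alpha}).$$

PROOF. Consider a chord of $L$ parallel to $\theta$. If it meets $L_{1.02\alpha}$, apply Lemma 4.2 with $\alpha'=1.02\alpha$ to each of the two pieces outside that body. Otherwise, split the chord at a point of maximal depth $\alpha'$ and apply the lemma to both pieces. This is permitted because interior points of $L_{\alpha'}$ have depth greater than $\alpha'$.

In either case the chord extends within $L_{\alpha/50}$, at its two ends together, by $1/50$ of its length outside $L_{1.02\alpha}$. Each of these extensions is shorter than $\theta$, so they lie in $C$ and $-C$ respectively. Integrate over the chords and use $\Delta(-C)=\Delta(C)$. □

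**Lemma 4.4** *Let $\Delta(L)=1$, $r=\|w\|_L>1$ and $\varepsilon=1/(4dr)$. For $0<j\le1$, put*
$$C_j=\mathrm{conv}\big((L+\varepsilon w)\cup(1-\varepsilon j)L\big)\cap(1+2\varepsilon)L.$$
*Then $h_{C_j}(u)\le h+\varepsilon[\langle w,u\rangle]_{-jh}^{2h}$ and $\Delta(C_1)\ge1$. Moreover, $\Delta(C_\kappa)\ge1+\varepsilon/6$ for $0<\kappa\le\min(1/4,r/(4d))$.*

PROOF. The bound on the support function is immediate. Put $v=\varepsilon w$ and $N(\lambda)=\Delta(\lambda L\setminus(L+v))$. Then
$$\Delta(C_j)\ge1+N(1-\varepsilon j)-J,\qquad J=\Delta\big((L+v)\setminus(1+2\varepsilon)L\big).$$

Let $\nu$ be the cone probability measure on $\partial L$. In polar coordinates,
$$N(\lambda)=d\int_0^\lambda t^{d-1}\,\nu\{x:tx\notin L+v\}\,dt.$$
The integrand is nondecreasing, since $0\in L+v$, so $N$ is convex. Also $N(1-\varepsilon r)=0$. Consequently
$$N(1-\varepsilon j')\le\Big(1-\frac{j'-j}{r}\Big)_+N(1-\varepsilon j)\qquad(0<j\le1,\ j<j'\le\tfrac32).\tag{10}$$

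Let $\lambda_0=1/(1+2\varepsilon)$, which is at most $1-3\varepsilon/2$ because $\varepsilon\le1/8$. By symmetry and scaling,
$$J=\lambda_0^{-d}\Delta\big(\lambda_0L\setminus(L+\lambda_0v)\big)\le\lambda_0^{-d}N(\lambda_0).$$
The inequality holds because $t\mapsto\Delta(\lambda_0L\cap(L+tv))$ is even and log-concave. By (10),
$$J\le e^{2\varepsilon d}\big(1-\tfrac1{2r}\big)N(1-\varepsilon)\le N(1-\varepsilon).$$
This gives $\Delta(C_1)\ge1$.

Every chord of $L$ parallel to $v$ has length at most $2|v|/(\varepsilon r)$, so $N(1)\ge\varepsilon r/2$. Hence $N(1-\varepsilon\kappa)\ge N(1)-d\varepsilon\kappa\ge\varepsilon r/4$. By (10) again,
$$\Delta(C_\kappa)-1\ge N(1-\varepsilon\kappa)-N(1-\varepsilon)\ge\frac{1-\kappa}{r}\cdot\frac{\varepsilon r}4\ge\frac\varepsilon6.\qquad\square$$

For the main result, the weights come from the surface area measure $S$ of a convex body $K$. This is the image of surface measure on $\partial K$ under the outer unit normal, which is unique almost everywhere. It satisfies $\int u\,dS=0$, $\int h_K\,dS=d\,\Delta(K)$, and Minkowski's first inequality
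$$\int h_C\,dS\ge d\,\Delta(K)^{1-1/d}\Delta(C)^{1/d}$$
for every convex body $C$ (Schneider (2014), Chapters 5 and 7).

**Theorem 4.1** *Let $X$ have a symmetric log-concave density on $\mathbf R^d$, $d\ge2$, and let $W$ be any random vector independent of $X$. Then*
$$\Delta(D^\alpha(X+W))\ge\Delta(D^\alpha(X))\quad\text{for }0<\alpha\le10^{-9}d^{-4}.$$

PROOF. Rescale so that $\Delta(L)=1$. Put $K=D^\alpha(X+W)$, and suppose that $\Delta(K)<1$.

By Theorem 2.1, after translating $W$ we have $K\supset L_\beta$ with $\beta=\alpha/(1-d\alpha)$. By (8) and Lemma 4.1(a),(b), the function $k=h-h_K$ satisfies
$$k\le2d\alpha\,a\le d\alpha\,h.$$
Thus $K\supset(1-d\alpha)L$ and $\Delta(K)\ge1/2$.

Let $S$ be the surface area measure of $K$, and put $A=\int a\,dS>0$ and $\delta=2d\alpha A$. Minkowski's inequality gives $\int k\,dS>0$. Therefore
$$\int k_-\,dS<\int k_+\,dS\le\delta.\tag{11}$$
Also $A\le\frac12\int h\,dS\le(d+\delta)/2$, whence $A\le d$ and $\delta\le2d^2\alpha$.

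For any convex body $C$, Minkowski's inequality and (11) give $\int(h_C-h)\,dS\ge d\Delta(K)(\Delta(C)^{1/d}-1)-\delta$. In particular, for $0\le x\le1$,
$$\int(h_C-h)\,dS\ge\begin{cases}x/4-\delta,&\text{if }\Delta(C)\ge1+x,\\-dx-\delta,&\text{if }\Delta(C)\ge1-x.\end{cases}\tag{12}$$

Define
$$\Psi(w)=\int\psi_u\big(k(u)+\langle w,u\rangle\big)\,dS(u).$$
The integrand equals $\big(P(\langle X+w,u\rangle\ge h_K(u))-\alpha\big)/s$. So $E\Psi(W)\le0$, by Lemma 3.1 and Fubini's theorem. We obtain a contradiction by showing that $\Psi(w)>0$ for every $w$.

If $\psi_u\ge\chi_u$, where each $\chi_u$ is nondecreasing and 1-Lipschitz, then (11) gives
$$\Psi(w)\ge\int\chi_u(\langle w,u\rangle)\,dS-\delta.\tag{13}$$
Put $r=\|w\|_L$ and $R=10^5d$.

(a) *Case $r\le1$.* Here $k+\langle w,u\rangle\le2h$. Lemma 4.1(b) gives
$$\Psi(w)\ge\int(k+\langle w,u\rangle)\,dS=\int k\,dS>0.$$

(b) *Case $1<r<R$.* Take $\kappa=r/(4R)$, which meets the conditions of Lemmas 4.1(c) and 4.4. With $\varepsilon=1/(4dr)$, Lemma 4.4 and (12) give
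$$\int[\langle w,u\rangle]_{-h}^{2h}\,dS\ge-\frac\delta\varepsilon,\qquad\int[\langle w,u\rangle]_{-\kappa h}^{2h}\,dS\ge\frac1{24}-\frac\delta\varepsilon.$$
By Lemma 4.1(c) and (13),
$$\Psi(w)\ge\frac\kappa{48}-\frac{2\delta}\varepsilon\ge r\Big(\frac1{192R}-16d^3\alpha\Big)>0.$$

(c) *Case $r\ge R$.* Let $V=\Delta(L\setminus L_{1.02\alpha})$. By Lemma 4.1(a), $q_{1.02\alpha}\le h-a/51$. Applying (12) to $L_{1.02\alpha}$ gives $dV\ge A/51-\delta\ge A/100$.

Now take $C$ from Lemma 4.3, with $\theta=w/r$. Since $\log50<4$, Lemma 4.1(a) gives $h_C-h\le\min(\langle\theta,u\rangle_+,4a)$. By (12),
$$\int\min(\langle\theta,u\rangle_+,4a)\,dS\ge\frac V{400}-\delta\ge\frac A{50000\,d}.$$
Since $r\ge R$ and $M\ge4R$,
$$[\langle w,u\rangle]_{-a}^{Ma}\ge R\min(\langle\theta,u\rangle_+,4a)-a.$$
Lemma 4.1(b) and (13) now yield $\Psi(w)\ge2A-A-\delta>0$. □

## 5 Sharpness, and comparison of estimators

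All our counterexamples use noise with a few distant atoms. Let $e_1,\dots,e_d$ be the coordinate vectors. For $1\le j<d$ and $0<m<\alpha$ with $\alpha+jm<1$, let $W_T$ be independent of $X$ and equal each of $Te_1,\dots,Te_j$ with probability $m$, and $0$ otherwise. Put
$$\beta_1=\frac\alpha{1-jm},\qquad\beta_2=\frac{\alpha-m}{1-jm}.$$

**Lemma 5.1** *Let $X$ have a symmetric density, and put $b_i=q_{\beta_1}(e_i,X)$ and $b_i^+=q_{\beta_2}(e_i,X)$. Every neighborhood of the box*
$$\mathcal B=\prod_{i\le j}[-b_i,b_i^+]\times\prod_{i>j}[-b_i,b_i]$$
*contains $D^\alpha(X+W_T)$ for all large $T$.*

PROOF. Suppose that the first $j$ coordinates of $u$ are nonzero and that $n\in\{0,1\}$ of them are positive. As $T\to\infty$,
$$P(\langle X+W_T,u\rangle\ge t)\to nm+(1-jm)P(\langle X,u\rangle\ge t).$$
So any points $x_T\in D^\alpha(X+W_T)$ satisfy $\limsup\langle x_T,u\rangle\le q_{\beta_{n+1}}(u,X)$.

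Such vectors $u$ approximate $e_i$, $i\le j$, with $n=1$, and all the other $\pm e_i$ with $n=0$. Hence $x_T$ stays bounded. By upper semicontinuity of $q_\gamma(\cdot,X)$, its limit points lie in $\mathcal B$. □

**Theorem 5.1** *Let $d\ge2$, and let $W$ range over random vectors independent of $X$.*

(a) *If $X$ has a symmetric log-concave density and $1/(d+1)\le\alpha<1/2$, then $\inf_W\Delta(D^\alpha(X+W))=0$.*

(b) *Let $X$ be as in* (a), *$\alpha<1/(d+1)$ and $\beta<1/2$. If $D^\alpha(X+W)$ contains a translate of $D^\beta(X)$ for every $W$, then $1/\alpha\ge1/\beta+d-1$.*

(c) *If $X$ is nonsingular normal and $1/(2d)<\alpha<1/2$, then for some $W$ the region $D^\alpha(X+W)$ contains no ellipsoid of volume $\Delta(D^\alpha(X))$.*

(d) *For each $\alpha\in(0,1/2)$, there are a spherically symmetric unimodal $X$ and a $W$ with $\Delta(D^\alpha(X+W))<\Delta(D^\alpha(X))$.*

PROOF. (a) Take $j=d-1$, and let $m$ increase to $m_*=(1-2\alpha)/(d-1)\le\alpha$. Then $\beta_1\uparrow1/2$, so $b_i=O(m_*-m)$. Log-concave tails give $b_i^+=O(\log(1/(m_*-m)))$. Thus $\Delta(\mathcal B)\to0$.

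(b) Take $j=d-1$. By (8), comparison of widths in the direction $e_d$ gives $\beta\ge\beta_1$. Now let $m\uparrow\alpha$.

(c) Let $X$ be standard normal, $\bar\Phi(z)=\alpha$, and $j=1$. As $m\to0$,
$$b_i=z-\frac{m\alpha}{\phi(z)}+O(m^2),\qquad b_1^+=z+\frac{m(1-\alpha)}{\phi(z)}+O(m^2).$$
The semi-axes of the largest ellipsoid in a box are its half-sides. For $\mathcal B$ their product is
$$z^d\Big(1+\frac{m(1-2d\alpha)}{2z\phi(z)}+O(m^2)\Big),$$
which is less than $z^d$ for small $m$.

(d) Take $j=1$ and $m=\alpha/2$, and choose $p$ with $2\alpha<p<\min(1,2\beta_1)$. Let $X$ have law $pN(0,I)+(1-p)N(0,\varepsilon^2I)$. For every $\varepsilon$, $D^\alpha(X)$ contains the ball of radius $\bar\Phi^{-1}(\alpha/p)>0$. As $\varepsilon\to0$, however, $\limsup b_i\le0$ while $b_1^+$ stays bounded. So $\Delta(\mathcal B)\to0$. □

Finally, consider a locally asymptotically normal model with a $d$-dimensional parameter and nonsingular Fisher information $\mathcal I$. By the convolution theorem of Hájek (1970), the limit law of any regular estimator is that of $X+W$, with $X\sim N(0,\mathcal I^{-1})$ and $W$ independent of $X$. The vector $W$ need not be symmetric. Theorem 3.1 therefore yields

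**Corollary 5.1** *The limit law of every regular estimator is more scattered than the efficient law $N(0,\mathcal I^{-1})$ at all levels $\alpha\le c/d$, and at all levels $\alpha\le1/(2d)$ if $d\ge d_0$.*

In the normal location model, adding $W/\sqrt n$ to the sample mean gives a regular randomized estimator, for any independent $W$. By Theorem 5.1(a), the corollary therefore does not extend to any level in $[1/(d+1),1/2)$ when $d\ge2$.

**Remarks 5.1** For normal $X$ and large $d$, our results place the end of the range of the volume inequality between $1/(2d)$ and $1/(d+1)$. For general symmetric log-concave $X$, they leave a gap between the orders $d^{-4}$ and $d^{-1}$, and the constant $10^{-9}$ has not been optimized. Without symmetry of $X$, we have proved only the comparison at shifted levels in Theorem 2.1. This leaves an open question: does Theorem 4.1 hold for every log-concave $X$ and all $\alpha\le c/d$? □
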